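# A Short Proof of Damaschke's Theorem on Threshold Group Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In threshold group testing, a pool says Yes if it holds at least $u$ positives, says No if it holds at most $l$, and may say anything in between. Suppose that the thresholds $l<u$ are fixed and that an unknown number $p\ge u$ of $n$ elements are positive. Damaschke showed that, for fixed $0<b\le 1$, all but $(u-1)/b$ positives can be packed into disjoint $u$-sets with more than $l$ positives each, by $O(pn^{ub})$ adaptive tests. We give a short proof of a stronger statement: a polylogarithmic factor replaces $n^{ub}$, and at most $u-1$ positives are left over. Binary search and one extremal choice take the place of the original hierarchy of levels. A supplement lowers the cost of the packing to $O(p\log n)$ tests. All strategies are deterministic and run in polynomial time.

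## 1 Introduction

Group testing asks for an unknown set of $p$ *positive* elements among $n$ elements, the others being *negative*. One may choose any subset, called a *pool*, and learn whether it holds a positive. See [10] for the classical theory.

Damaschke [9] introduced a version with two constant thresholds $0\le l<u$. A pool with at least $u$ positives says Yes, a pool with at most $l$ positives says No, and an adversary decides all other answers. As in [9], we write $g=u-l-1$ and $h=\lceil u/(l+1)\rceil$, and we call a set *heavy* if it has at least $l+1$ positives. Thus a Yes certifies that the pool is heavy, and a No certifies that it has fewer than $u$ positives.

The main result of [9] (Theorem 4 and Corollary 1 there) is a polynomial-time strategy in two phases. It assumes $p\ge u+g$ and has a parameter $0<b\le1$. The *Distill* phase uses
$$O\Big(\frac{e^uh^u}{l+1}\,h^{1/b}\,p\,n^{ub}\Big)\tag{1}$$
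tests and packs all but $(u-1)/b$ positives into disjoint heavy $u$-sets. The *Compress* phase uses $O(h^up^u/u!)$ further tests and returns a set with at most $g$ negatives that misses at most $(u-1)/b+g$ positives. (The range of $b$ is implicit in [9]. For $b>1$ the claim would fail: if $l=0$ and $u=2$, the adversary can hide one positive by treating it as negative.)

The difficulty lies in Distill. A pool that says Yes may have fewer than $u$ positives, and then a search inside it can get stuck. Damaschke therefore maintains heavy sets on levels of decreasing size. He merges them $h$ at a time, extracts smaller heavy sets with covering families, and sends the remainders back to the first level. The analysis counts the ancestors of each final set, and every level can retain $u-1$ positives.

Our proof has no levels, merging, remainders or parameter $b$. We order the elements, run one binary search in each pool of a fixed family, and take the leftmost $u$-set that these searches have not excluded. This set is always heavy, so we remove it and start again.

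We know of no other proof of Damaschke's theorem for $g>0$. The adaptive strategy of Chang, Chen, Fu and Shi [4] assumes $g=0$, as does recent probabilistic work such as [8]. Given a bound $d\ge p$, nonadaptive strategies with at most $g$ errors on either side exist with $O(d^{u+1}\log n)$ tests (Chen and Fu [5]) and with $O(d^{g+2}\log d\log n)$ tests (Cheraghchi [6]). These bounds are not linear in $p$.

The work closest to ours is [5]. From it we take the use of cover-free families, and of the $u$-sets that lie in no pool answering No. Related families appear in [1] and in the game of guessing secrets [2,7]. In [5] a $u$-set must be separated from all positives, which causes the high power of $d$. The new point here is that the leftmost candidate need only be separated from $u$ positives, however large $p$ is.

*Overview of the paper:* Sections 2–4 contain the whole proof and use no outside results. Section 2 treats Compress, Section 3 finds one heavy $u$-set, and Section 4 deduces the theorem. The last two sections are supplements. Section 5 shows that, for $g>0$, bound (1) even holds with an absolute hidden constant, and it reduces Compress to $O(p^{g+1})$ tests. Section 6 reduces Distill to $O(p\log n)$ tests.

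*Notational remarks:* The elements are $1,\dots,n$, and $k=\lceil\log_2(n+1)\rceil$. A $u$-set is a set of size $u$. We assume $p\ge u$, but the strategies know no upper bound on $p$. The degrees of polynomial time bounds may depend on the thresholds. So may hidden constants, unless we say otherwise.

## 2 Fuzzy Identification in a Small Set

Once the positives are confined to a small set, we can afford to test its $u$-subsets. The following local search is that of [9, Theorem 2], without its hitting set subroutine.

**Lemma 1.** *Given a set $W$ and a heavy $u$-set $T\subseteq W$, we can find a set that has at most $g$ negatives and misses at most $g$ positives of $W$, with at most $\binom{|W|}{u}$ tests and in polynomial time.*

*Proof.* Test all $u$-subsets of $W$ except $T$. Call $Q\subseteq W$ *clean* if none of its $u$-subsets said No in these tests. Then $T$ is clean, and so is every set of positives in $W$. All $u$-subsets of a clean set are heavy. Hence a clean set of size at least $u$ has at most $g$ negatives, since $g+1$ negatives and $l$ further elements form a $u$-set that is not heavy.

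Start with $Q=T$. As long as deleting at most $g$ elements and inserting $g+1$ new ones can give a clean set, do so. Each step enlarges $Q$ and is found by exhaustive search in polynomial time. If the final $Q$ missed $g+1$ positives of $W$, we could delete its negatives, insert these positives, and so make another step. ∎

## 3 The Leftmost Free Set Is Heavy

Call a family $\mathcal F$ of pools *$d$-separating* if, for every $u$-set $T$ and every set $A$ of at most $d$ elements, some $S\in\mathcal F$ satisfies
$$T\subseteq S\quad\text{and}\quad S\cap A\subseteq T.$$
This is the usual notion of a cover-free family, in dual form. A crude folklore construction is enough for us.

**Lemma 2.** *A $u$-separating family of at most $(2k)^{u^2}$ pools can be listed in polynomial time.*

*Proof.* Write the elements with $k$ bits. A *cell* is a set defined by $u$ conditions, not necessarily distinct, each prescribing the value of one bit. There are at most $(2k)^u$ cells. Take all unions of $u$ cells, with repetitions allowed. Given $T$ and $A$, each $t\in T$ lies in a cell that avoids $A\setminus T$, because one bit of $t$ suffices to exclude each of these at most $u$ elements. The union of these cells is the required $S$. ∎

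The next lemma is the core of the proof.

**Lemma 3.** *Let $\mathcal F$ be $u$-separating and let $R$ be any set of elements. With at most $k|\mathcal F|$ tests, and in time polynomial in $n$ and $|\mathcal F|$, we can either find a heavy $u$-subset of $R$ or establish that $R$ has fewer than $u$ positives.*

*Proof.* For each $S\in\mathcal F$, run a binary search on the prefixes $S_j=S\cap R\cap\{1,\dots,j\}$. That is, label index $0$ with No and index $n+1$ with Yes, and repeatedly test the middle index, keeping a No at the left end and a Yes at the right end. The answers need not be monotone for this. After at most $k$ tests the ends are adjacent, say $c(S)$ and $c(S)+1$. Then:

(a) $S_{c(S)}$ has fewer than $u$ positives.

(b) $S_m$ is heavy for $c(S)<m\le n$, since it contains a pool that said Yes.

Call a $u$-subset of $R$ *free* if it lies in none of the sets $S_{c(S)}$. By (a), any $u$ positives of $R$ form a free set. So if there is no free set, $R$ has fewer than $u$ positives. Otherwise, by enumeration, choose a free set $T$ whose largest element $m$ is as small as possible. We claim that $T$ is heavy.

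Let $A$ be the set of positives in $R\cap\{1,\dots,m\}$. Then $|A|\le u$, for otherwise the first $u$ of them would form a free set ending before $m$. Hence some $S\in\mathcal F$ has $T\subseteq S$ and $S\cap A\subseteq T$. Since $T\subseteq S_m$ and $T$ is free, we have $m>c(S)$. By (b), $S_m$ is heavy. But the positives of $S_m$ are the elements of $S\cap A$, and they all lie in $T$. ∎

## 4 Distill Without Levels

The first phase is now a single loop.

**Distill:** Let $R$ be the set of all elements. As long as Lemma 3 returns a heavy $u$-subset of $R$, output this subset and remove it from $R$.

**Theorem 1.** *For fixed thresholds and $p\ge u$, Distill packs all but at most $u-1$ positives into disjoint heavy $u$-sets. With the family from Lemma 2, it runs in polynomial time and uses at most $\frac{p}{l+1}(2k)^{u^2+1}$ tests.*

*Proof.* At the end, $R$ has fewer than $u$ positives. Every round but the last removes at least $l+1$ positives. So there are at most $\frac p{l+1}+1\le\frac{2p}{l+1}$ rounds, each with at most $k(2k)^{u^2}$ tests. ∎

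Since $p\ge u$, at least one heavy $u$-set is output. The union $W$ of the output sets has at most $up/(l+1)\le hp$ elements. Our Compress phase applies Lemma 1 to $W$, which gives:

**Corollary 1.** *For fixed thresholds and $p\ge u$, at most*
$$\frac{p}{l+1}(2k)^{u^2+1}+\frac{h^u}{u!}\,p^u$$
*tests and polynomial time suffice to find a set that has at most $g$ negatives and misses at most $u-1+g$ positives.* ∎

For every fixed $0<b\le1$ we have $(2k)^{u^2+1}=o(n^{ub})$ and $u-1\le(u-1)/b$. Thus Theorem 4 and Corollary 1 of [9] follow, with one strategy serving all $b$.

## 5 Some Refinements

Lemma 2 was chosen for its brevity. The standard random construction, derandomized by conditional expectations (see [3]), gives much smaller families.

**Lemma 4.** *For fixed $u$ and $d$, a $d$-separating family of at most $t=(u+d)2^{u+d}k$ pools can be computed in polynomial time.*

*Proof.* There are at most $(n+1)^{u+d}\le2^{(u+d)k}$ pairs $(T,A)$. A uniformly random pool serves a given pair with probability at least $2^{-(u+d)}$. For $t$ independent pools, the expected number of unserved pairs is therefore at most $(2/e)^{(u+d)k}<1$.

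Fix the $tn$ membership bits one at a time, never increasing the conditional expectation. This expectation can be computed in polynomial time, since each pair contributes a product of $t$ factors of the form $1$ or $1-2^{-r}$, with $0\le r\le u+d$. At the end, the number of unserved pairs is an integer below 1. ∎

With this family for $d=u$, Distill uses at most $4u4^upk^2/(l+1)$ tests. If $g>0$, which is the case that Distill was designed for, then $h\ge2$. Hence
$$u4^u=O(e^uh^u),\qquad k^2=O\big(b^{-2}\ln^2(n^b)\big)=O(h^{1/b}n^b),$$
both with absolute constants. So for $g>0$ the test bound (1) holds uniformly in $l$, $u$ and $0<b\le1$.

Next we lower the exponent in Compress. The idea of shifting the thresholds by adding $l$ positives to each pool comes from [9, Section 5].

**Proposition 1.** *For fixed thresholds and $p\ge u$, Compress can reach the accuracy of Corollary 1 with $O(p^{g+1})$ tests, in polynomial time.*

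*Proof.* If Distill has output fewer than $h$ sets, then $W$ has constant size and Lemma 1 suffices. Otherwise let $B$ be the union of $h$ of them, so that $B$ has at least $u$ positives. For every $(g+1)$-set $G\subseteq W$, test $G\cup L$ for all $l$-sets $L\subseteq B\setminus G$. These are $O(p^{g+1})$ tests. Call $G$ *good* if one of its tests says Yes.

A good set contains a positive, because $L$ has only $l$ elements. If $G$ consists of positives, then $B\setminus G$ has at least $u-(g+1)=l$ positives, so $G$ is good. Now call $Q\subseteq W$ clean if all its $(g+1)$-subsets are good. Then sets of positives are clean, and clean sets have at most $g$ negatives. The local search of Lemma 1 therefore works, starting from the empty set. ∎

## 6 Logarithmic Distill Phase for All Thresholds

Damaschke gave a Distill phase with $O(p\log n)$ tests for $l=0$, $u=2$, and conjectured that similar test sets exist for every fixed gap [9, Section 6]. We obtain this bound for all fixed thresholds. As he does, we first collect heavy sets that are known to have few positives. After that, one test per pool of the family replaces the binary search.

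**Theorem 2.** *For fixed thresholds and $p\ge u$, all but at most $u-1$ positives can be packed into disjoint heavy $u$-sets with $O(p\log n)$ tests, in polynomial time.*

*Proof.* It suffices to reach the conclusion of Lemma 3 with $O(\log n)$ tests. Run its binary search on the prefixes $R_j=R\cap\{1,\dots,j\}$, obtaining an index $c$. Cut off the piece $R_{c+1}$ if $c<n$, and all of $R$ if $c=n$. By (a) and (b), this piece has at most $u$ positives, and it is heavy unless it exhausts the set. Continue with the rest until $h$ pieces are cut off or nothing is left. The union $U$ of the pieces has at most $hu$ positives. Moreover, $U$ has at least $u$ positives or equals $R$.

Take an $hu$-separating family $\mathcal F$ from Lemma 4 and test $S\cap U$ for each $S\in\mathcal F$. Suppose that every $u$-subset of $U$ lies in one of these pools that said No. Then $U$ has fewer than $u$ positives, so $U=R$ and we are done.

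Otherwise let $T$ be a $u$-subset of $U$ that lies in no such pool. Let $A$ be the set of positives in $U$, and take $S\in\mathcal F$ with $T\subseteq S$ and $S\cap A\subseteq T$. The pool $S\cap U$ contains $T$, so it said Yes. All its positives lie in $T$, hence $T$ is heavy. We have used at most $hk+|\mathcal F|=O(\log n)$ tests. ∎

Together with Proposition 1, this shows that, for fixed thresholds and $p\ge u$, a set with at most $g$ negatives and all but at most $u-1+g$ positives can be found with $O(p\log n+p^{g+1})$ tests.
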